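# A SHORT PROOF OF THE $L_1$-RISK BOUND FOR THE MINIMUM $L_1$-DISTANCE REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gajek and Kałuszka (1992) bounded the $L_1$-risk of a penalized minimum $L_1$-distance regression estimator for all sample sizes and arbitrarily correlated errors. An elementary, self-contained proof of their bound is given, with explicit constants. The estimator is compared with the true function plus an interpolant of the noise, so that no kernel estimator, vanishing moments or bias expansions are needed. The printed statement requires three corrections, each of which is shown to be necessary. A variant of the comparison recovers the original numerical constants once the end points are accounted for.

*Key words and phrases:* Nonparametric regression, minimum penalized distance, dependent errors, finite sample bounds.

## 1. Introduction

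Suppose that a smooth curve $r$ is measured with error at random times, so that one observes $T_j$ and

$$Y_j=r(T_j)+\epsilon_j,\qquad j=1,\dots,n.$$

The times $T_1,\dots,T_n$ are independent and uniform on $(0,1)$. The vector of errors is independent of them, with $E\epsilon_j=0$ and $\operatorname{cov}(\epsilon_j,\epsilon_l)=\sigma_{jl}$. Fix $m\ge1$ and write $p=m+1$. The function $r$ has a bounded $m$-th derivative, and $r,r',\dots,r^{(m)}$ vanish at $0$ and $1$. Put

$$R(t)=\int_0^t r(s)\,ds,\qquad R_n(t)=\frac1n\sum_{j=1}^nY_j\mathbf 1\{T_j<t\}.$$

With $\|\cdot\|_1$ the norm of $L_1[0,1]$, let $\mathcal R^m(L,S)$ be the class of those $R$ for which $\sup|r|\le L$ and $\|R^{(p)}\|_1\le S$.

Call a function on $[0,1]$ *admissible* if it is $p$ times differentiable and its $p$-th derivative is integrable. Its lower derivatives are then absolutely continuous. Given $\beta>0$, the minimum penalized distance (MPD) estimator minimizes

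$$J_n(F)=\|R_n-F\|_1+\beta\|F^{(p)}\|_1$$

over admissible $F$. To avoid assuming that the minimum is attained, we let $\hat R_n$ be any measurable admissible estimator with

$$J_n(\hat R_n)\le\inf_FJ_n(F)+\delta, \tag{1.1}$$

where $\delta\ge0$ is fixed. Exact minimizers correspond to $\delta=0$. The derivative $\hat R_n^{(i)}$ estimates $r^{(i-1)}$.

This estimator and its risk bound are due to Gajek and Kałuszka (1992), cited below as GK. Their proof is the only earlier one known to us. It introduces a kernel estimator with $m$ vanishing moments and relates it to $\hat R_n$ by a theorem of Gajek (1989). It then makes three bias and variance calculations for the kernel estimator: one for its risk, one for its distance from $R_n$, and one for its roughness.

A function used for comparison in (1.1) need not be computable from the data. We therefore leave $R$ untouched and smooth only the noise $R_n-R$, by joining its values on a grid. This creates no bias. Integration by parts on each cell of the grid then turns a bound on $J_n(\hat R_n)$ into a bound on the risk.

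The tools are classical, and we prove all that we use. The increment bound (2.3) is essentially inequality (A.2) of GK. Approximating a rough function by a smooth one at a cost measured by its increments is the standard way to estimate a $K$-functional (see Johnen and Scherer (1977)). Interpolation by smooth steps also occurs in the analysis of trend filtering by Guntuboyina et al. (2020). Inequality (2.5) is the usual inequality for intermediate derivatives (see DeVore and Lorentz (1993), Chapter 2), and Hohage and Werner (2014) apply a related one to regularization with an $L_1$ data term. Our contribution is the shorter route to the risk bound.

Three corrections to Theorem 2.1 of GK are built into our statement. Two concern misprints: $L$ must bound $|r|$ rather than $|R|$, and the covariance term must carry $\beta^{1/p}$ rather than $\beta$. In both cases we use the form found in their proof. The third is that a value $\beta>1$ must be replaced by $1$ in the bound. The Appendix shows that the bound fails if any of these corrections is omitted.

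## 2. The main result

Let $\Phi$ be the distribution function on $[0,1]$ with density proportional to $v^p(1-v)^p$. It rises from $0$ to $1$, and its derivatives of orders $1,\dots,p$ vanish at both end points. Set

$$A=\max\Big(2^p,\ \sum_{j=2}^{p}\sup|\Phi^{(j)}|\Big),$$

which depends only on $m$, and abbreviate

$$a=\frac1n\Big(\sum_{j=1}^n\sigma_{jj}+nL^2\Big)^{1/2},\qquad b=\frac1n\Big[2\max\Big(0,\sum_{j<l}\sigma_{jl}\Big)\Big]^{1/2}.$$

**THEOREM 2.1.** *For all $n\ge1$, $0<\beta\le1$ and $i=1,\dots,m$,*

$$\sup_{R\in\mathcal R^m(L,S)}E\|\hat R_n^{(i)}-R^{(i)}\|_1\le\beta^{-i/p}\big\{M_1a\beta^{1/(2p)}+M_2b\beta^{1/p}+M_3\beta+M_0\delta\big\}, \tag{2.1}$$

*where*

$$M_1=M_2=A(A+2),\qquad M_3=2AS,\qquad M_0=A. \tag{2.2}$$

*For $\beta>1$ the same holds with $\beta$ replaced by $1$ on the right.*

PROOF. Write $Z=R_n-R$.

*Step 1: increments of the noise.* For $x<y$ let $q=P(x\le T_1<y)$ and $X_j=Y_j\mathbf 1\{x\le T_j<y\}$. Then

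$$EX_j=R(y)-R(x),\qquad EX_j^2\le q(\sigma_{jj}+L^2),\qquad \operatorname{cov}(X_j,X_l)=q^2\sigma_{jl}\quad(j\ne l).$$

Thus $Z(y)-Z(x)=n^{-1}\sum_j(X_j-EX_j)$ has second moment at most $a^2q+b^2q^2$, and

$$E|Z(y)-Z(x)|\le a\sqrt q+bq,\qquad q\le y-x. \tag{2.3}$$

Let $\beta\le1$. Divide $[0,1]$ into cells of length $h=1/\lfloor\beta^{-1/p}\rfloor$, so that $\beta\le h^p\le2^p\beta\le A\beta$. Every increment of $Z$ within a closed cell has expected absolute value at most

$$\omega=a\sqrt h+bh.$$

*Step 2: the criterion is small.* On each cell $[t,t+h]$ define

$$W(t+hv)=(1-\Phi(v))Z(t)+\Phi(v)Z(t+h),\qquad0\le v\le1.$$

The pieces join to a $p$ times continuously differentiable function. At each point, $Z-W$ is a convex combination of two increments of $Z$ within a cell, and $W^{(p)}$ is $h^{-p}\Phi^{(p)}(v)$ times one such increment. Hence $E\|Z-W\|_1\le\omega$ and $\beta E\|W^{(p)}\|_1\le A\omega$. Taking $F=R+W$ in (1.1) gives

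$$EJ_n(\hat R_n)\le(A+1)\omega+\beta S+\delta. \tag{2.4}$$

*Step 3: the criterion controls the risk.* Let $I=[t,t+h]$ be a cell, let $f$ be admissible, and let $1\le j\le m$. Everywhere on $I$, the function $f^{(j)}$ is within $\int_I|f^{(j+1)}|$ of its weighted mean. By $j$ integrations by parts, this mean is

$$\int_0^1f^{(j)}(t+hv)\Phi'(v)\,dv=(-h)^{-j}\int_0^1f(t+hv)\Phi^{(j+1)}(v)\,dv.$$

Therefore

$$h^j\int_I|f^{(j)}|\le\sup|\Phi^{(j+1)}|\int_I|f|+h^{j+1}\int_I|f^{(j+1)}|.$$

The sum of these inequalities over $j=i,\dots,m$ telescopes to

$$h^i\int_I|f^{(i)}|\le A\int_I|f|+h^p\int_I|f^{(p)}|. \tag{2.5}$$

Apply (2.5) to

$$f=\hat R_n-R-Z(t)=(\hat R_n-R_n)+(Z-Z(t)).$$

The constant $Z(t)$ disappears from the derivatives. Summing over the cells, taking expectations and using $h^p\le A\beta$, we obtain

$$h^iE\|\hat R_n^{(i)}-R^{(i)}\|_1\le A\,EJ_n(\hat R_n)+A\omega+h^pS. \tag{2.6}$$

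With (2.4) this becomes

$$E\|\hat R_n^{(i)}-R^{(i)}\|_1\le A(A+2)\big(ah^{1/2-i}+bh^{1-i}\big)+(2AS\beta+A\delta)h^{-i}.$$

No exponent of $h$ is positive, so $h$ may be replaced by its lower bound $\beta^{1/p}$. This proves (2.1).

If $\beta>1$, use a single cell, $h=1$, for which (2.6) remains valid. We have $Z(0)=0$, and $\|R\|_1\le S$ by the boundary conditions. Taking $F=0$ in (1.1) gives $EJ_n(\hat R_n)\le\omega+S+\delta$, and (2.6) finishes the proof. □

The rate of convergence follows by substitution.

**COROLLARY 2.1.** *Suppose that $\sigma_{jj}\le\sigma^2$ for all $j$ and that $\sum_{j<l}\sigma_{jl}\le0$. If $\beta=n^{-(m+1)/(2m+1)}$ and $\delta\le\beta$, then for $i=1,\dots,m$*

$$\sup_{R\in\mathcal R^m(L,S)}E\|\hat R_n^{(i)}-R^{(i)}\|_1\le\big\{M_1(\sigma^2+L^2)^{1/2}+M_3+M_0\big\}\,n^{-(m+1-i)/(2m+1)}.$$

The constants of GK are expressed through an auxiliary kernel, as ours are through $\Phi$. They too can be obtained by smoothing only the noise. Let $k$ vanish outside $[-1,1]$, have an absolutely continuous $m$-th derivative on $\mathbb R$, and satisfy $\int k=1$ and $\int v^jk(v)\,dv=0$ for $j=1,\dots,m$. Fix $i$ and put

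$$\theta=\frac ip,\qquad\mu_{s,j}=\int|v|^s|k^{(j)}(v)|\,dv,\qquad C_1=\Big[\frac{i\,(m-i)!\,\mu_{0,i}}{\mu_{p-i,0}}\Big]^{1/p},\qquad C_2=\frac{\mu_{0,i}C_1^{-i}}{1-\theta},$$

$$G(s)=C_1^s\big\{C_2(\mu_{s,0}+C_1^{-p}\mu_{s,p})+C_1^{-i}\mu_{s,i}\big\}.$$

The constants (2.5)–(2.7) of GK are

$$M_1=G(1/2),\qquad M_2=G(1),\qquad M_3=C_2S\big(C_1^p\mu_{p,0}/p!+\mu_{0,0}+\theta\big). \tag{2.7}$$

Here their printed $(m+1-1)!$ is read as $(m+1-i)!$, in agreement with their Lemma A.1. A kernel average near $0$ or $1$ can involve values outside $[0,1]$, which $J_n$ does not control. The next result, proved in the Appendix, covers three ways of dealing with this.

**THEOREM 2.2.** *Let $h=C_1\beta^{1/p}$. There is $\beta_0>0$, depending only on $k$, $m$ and $i$, such that (2.1) holds for all $n$, with the constants (2.7) and $M_0=C_2$, in each of the following cases.*

(i) *$h<1/2$, and the loss is integrated over $[h,1-h]$.*

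(ii) *$\beta\le\beta_0$, and $k$ vanishes outside $[0,1]$. The estimator and the loss are those of Theorem 2.1.*

(iii) *$\beta\le\beta_0$, and the norms in the criterion and the loss are taken over $\mathbb R$. Here $R$ and $R_n$ are continued as constants on either side of $[0,1]$, and the competing functions are $p$ times differentiable on $\mathbb R$ with first derivative of bounded support.*

*In case* (iii) *the bound holds for every $\beta>0$ if $M_1$ is multiplied by $(1+h)^{1/2}$.*

*Remark* 2.1. The constants (2.2) were chosen for brevity and are not claimed to improve on (2.7). By Example A.1, no constants make (2.1) true for all $\beta>0$. We do not decide whether, for small $\beta$ and the criterion on $[0,1]$, the values (2.7) of every two-sided kernel remain valid up to the end points.

## Appendix

Nothing below is needed for Theorem 2.1.

PROOF OF THEOREM 2.2. Continue $Z=R_n-R$ as a constant on either side of $[0,1]$. Then (2.3) holds for all real $x<y$. Put

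$$Kf(x)=\int f(x-hv)k(v)\,dv,\qquad\omega_j=a\sqrt h\,\mu_{1/2,j}+bh\,\mu_{1,j}.$$

The integral $\int[Z(x-hv)-Z(x)]k^{(j)}(v)\,dv$ equals $KZ(x)-Z(x)$ for $j=0$, and $h^j(KZ)^{(j)}(x)$ for $1\le j\le p$. By (2.3), its expected absolute value is at most $\omega_j$ at every $x$. For the criterion on $[0,1]$, the choice $F=R+KZ$ therefore gives

$$EJ_n(\hat R_n)\le D:=\omega_0+C_1^{-p}\omega_p+\beta S+\delta.$$

With $g=\hat R_n-R$, write

$$g^{(i)}=\big(g^{(i)}-Kg^{(i)}\big)+\big(K(\hat R_n-R_n)\big)^{(i)}+(KZ)^{(i)}.$$

Our treatment of the first two terms corresponds to the inequality that GK quote from Gajek (1989). Let $U\subset V$ be intervals in the domain of $g$ with $U-h\operatorname{supp}k\subset V$. Taylor's formula with integral remainder, the moment conditions and Fubini's theorem give

$$\int_U|g^{(i)}-Kg^{(i)}|\le\frac{h^{p-i}\mu_{p-i,0}}{(p-i)!}\int_V|g^{(p)}|,$$

$$\int_U\big|(K(\hat R_n-R_n))^{(i)}\big|\le h^{-i}\mu_{0,i}\int_V|\hat R_n-R_n|.$$

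The two coefficients equal $\theta C_2\beta^{1-\theta}$ and $(1-\theta)C_2\beta^{-\theta}$. Both $\theta$ and $1-\theta$ are at most $m/p$. Taking $U=[h,1-h]$ and $V=[0,1]$, we get

$$\beta^\theta E\int_U|g^{(i)}|\le C_2\Big(\frac mpD+\theta\beta S\Big)+C_1^{-i}\omega_i. \tag{A.1}$$

Compare the coefficients of $a$, $b$, $S$ and $\delta$ with (2.7) and $M_0=C_2$. Since $m/p<1$ and $\mu_{0,0}\ge1$, the right side of (A.1) is at most $\kappa$ times the expression in braces in (2.1), where $\kappa<1$ depends only on $k$, $m$ and $i$. This proves (i).

For (ii), let $h<1/2$ and $s\in[h,1-h]$. Use $k$ with $U=[s,1]$ and $V=[s-h,1]$. Use its reflection $k(-\,\cdot)$ with $U=[0,s]$ and $V=[0,s+h]$. The noise term $(KZ)^{(i)}$ was bounded pointwise, so its total contribution is unchanged. In the other terms the interval $[s-h,s+h]$ is counted twice. Averaging over $s$ shows that this costs at most the factor $1+2h/(1-2h)=1/(1-2h)$. The claim follows whenever $1-2h\ge\kappa$.

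For (iii), let $q(x)$ be the probability that $T_1$ lies between $x$ and $x+u$. This function has integral $|u|$ and vanishes outside an interval of length $1+|u|$. By (2.3) and the Cauchy–Schwarz inequality,

$$\int_{\mathbb R}E|Z(x+u)-Z(x)|\,dx\le a(1+h)^{1/2}|u|^{1/2}+b|u|,\qquad|u|\le h.$$

The derivation of (A.1) now applies with $U=V=\mathbb R$ and with $a(1+h)^{1/2}$ in place of $a$. This proves the last assertion of the theorem, and proves (iii) whenever $\kappa(1+h)^{1/2}\le1$. □

The following examples justify the three corrections. In all of them $i=1$, $m$ is arbitrary, and $\delta$ may be as small as we please. They apply to any values of $M_0$, $M_1$, $M_2$ and $M_3/S$ that depend only on $m$ and on an auxiliary function such as $k$ or $\Phi$. We use the fact that, for admissible $F$ and integrable $f$,

$$\|F'\|_1\ge\|F-F(0)\|_1\ge\min_{c\in\mathbb R}\|f-c\|_1-\|F-f\|_1. \tag{A.2}$$

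*Example* A.1. *Inequality (2.1) cannot hold for all $\beta>0$.* Let $n=1$, $r=0$, and $\epsilon_1=\pm\sigma$ with equal probabilities. Suppose that $T_1\in[1/3,2/3]$. Then $\min_c\|R_n-c\|_1\ge\sigma/3$, while comparison with $F(t)=\epsilon_1t$ gives

$$\|\hat R_n-R_n\|_1\le\sigma\{T_1^2+(1-T_1)^2\}/2+\delta\le5\sigma/18+\delta.$$

By (A.2), the risk is at least $\sigma/54-\delta/3$ for every $\beta$. The only term on the right of (2.1) that involves $\sigma$ is $M_1\beta^{-1/(2p)}(\sigma^2+L^2)^{1/2}$. Choose $\beta$ with $M_1\beta^{-1/(2p)}<1/54$ and let $\sigma\to\infty$ to obtain a contradiction.

The same happens with norms over $\mathbb R$. There $\hat R_n$ must pass from $0$ to $\epsilon_1$, so the loss is at least $\sigma$.

*Example* A.2. *The term $M_2b\beta^{1/p}$ cannot be replaced by $M_2b\beta$.* Let $r=0$ and $\epsilon_1=\dots=\epsilon_n=\pm\sigma$ with equal probabilities. For $f(t)=\epsilon_1t$ we have $E\|R_n-f\|_1\le\sigma/(2\sqrt n)$, and (1.1) gives $\|\hat R_n-f\|_1\le2\|R_n-f\|_1+\delta$. By (A.2), the risk is at least $\sigma(1/4-n^{-1/2})-\delta$.

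As $n\to\infty$, we have $a\to0$ and $b\to\sigma$. If also $\delta\to0$, the altered bound tends to $\beta^{m/p}(M_2\sigma+M_3)$. This is less than $\sigma/4$ for small $\beta$.

*Example* A.3. *The condition $\sup|r|\le L$ cannot be replaced by $\sup|R|\le L$.* Let $n=1$, $\epsilon_1=0$ and $R(t)=N^{-1}\chi(t)\sin Nt$, where $\chi\not\equiv0$ is smooth and supported in $(0,1/2)$. When $T_1>1/2$ we have $R_n=0$, and we take the exact minimizer $\hat R_n=0$. The risk is therefore at least $\|r\|_1/2$, which tends to $\|\chi\|_1/\pi>0$ as $N\to\infty$.

The altered condition would allow $L=O(N^{-1})$ and $S=O(N^m)$. With $\beta^{1/p}=N^{-3/2}$ and $\delta\le\beta$, the right side of (2.1) would be $O(N^{-1/4}+N^{-m/2})$, which tends to zero.

## REFERENCES

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*, Springer, Berlin.

Gajek, L. (1989). Estimating a density and its derivatives via the minimum distance method, *Probab. Theory Related Fields*, **80**, 601–617 (cited here as quoted in Gajek and Kałuszka (1992)).

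Gajek, L. and Kałuszka, M. (1992). Upper bounds for the $L_1$-risk of the minimum $L_1$-distance regression estimator, *Ann. Inst. Statist. Math.*, **44**, 737–744.

Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering, *Ann. Statist.*, **48**, 205–229; arXiv:1702.05113.

Hohage, T. and Werner, F. (2014). Convergence rates for inverse problems with impulsive noise, *SIAM J. Numer. Anal.*, **52**, 1203–1221; arXiv:1308.2536.

Johnen, H. and Scherer, K. (1977). On the equivalence of the $K$-functional and moduli of continuity and some applications, *Constructive Theory of Functions of Several Variables*, Lecture Notes in Math., **571**, 119–140, Springer, Berlin.
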